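# An uncertainty principle for support vector and ridge expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation invariant regularization operator can be realized by a support vector kernel, or by a ridge regression kernel whose squared Fourier modulus is the spectrum of the former. We show that for many kernels the two realizations have no short expansions in common in high dimension, even approximately. Let the spectrum be a positive, log-convex function of the squared frequency that vanishes at infinity, as it is for Gaussian and radial Matérn kernels. Then the squared cosine in $L^2(\mathbb R^n)$ between square integrable support vector and ridge expansions with $S$ and $N$ terms is at most $40\,SN\,(8/9)^{n/2}$. Centers and coefficients are arbitrary, and the base $8/9$ cannot be lowered. Bounds with other bases hold for tensor product Matérn kernels, and for Gaussian kernels when the inputs contain isotropic Gaussian noise. For Gaussians with width ratio $\rho>1$, the $n$th root of the least $SN$ that permits agreement in $L^2$ to a fixed relative accuracy lies asymptotically between $e\rho/4$ and $e(\rho+\rho^{-1})/4$.

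*Keywords:* Support vector machines; Ridge regression; Regularization operators; Sparse expansions; Uncertainty principle; Radial basis functions

**Nomenclature**

- $n$ = input dimension
- $k$, $r$ = support vector kernel, ridge kernel
- $S$, $N$ = numbers of terms in the two expansions
- $\tilde f$ = unitary Fourier transform of $f$
- $\hat P$, $P(w)$ = regularization operator, spectrum of $k$
- $\kappa(\lambda)=2\sqrt\lambda/(1+\lambda)$, which decreases for $\lambda\ge1$

## 1. Introduction

A support vector (SV) machine with kernel $k$ minimizes a risk regularized by $\|\hat Pf\|^2$, where $k$ is the Green's function of $\hat P^*\hat P$. Smola, Schölkopf and Müller (1998), who described this correspondence, give a second realization of the same operator in their Appendix B. There one expands in translates of a kernel $r$ with

$$|\tilde r(w)|^2=\tilde k(w)\tag{1}$$

and penalizes the sum of the squared coefficients, as in ridge regression. They use Eq. (1) to pass between the two models. They leave open whether the models are directly equivalent, and they remark that sparsity is lost in the passage.

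One might hope to improve on this. The loss could be an artifact of the training algorithm, to be repaired by choosing new centers and coefficients, as reduced set methods do (Burges, 1996). Failing that, some functions might at least have short expansions in both models. We show that for a large class of radial kernels *no* nonzero function does. If an SV expansion with $S$ terms and a ridge expansion with $N$ terms agree to relative accuracy $\epsilon$ in $L^2(\mathbb R^n)$, then

$$SN\ \ge\ \frac{1-\epsilon^2}{40}\left(\frac98\right)^{n/2}.\tag{2}$$

Section 2 describes the two models and the earlier work. Section 3 proves an inequality for exponential sums, from which Section 4 derives the main result for radial kernels with log-convex spectrum. Section 5 treats tensor product Matérn kernels, and Section 6 treats Gaussian kernels under noisy input distributions. Section 7 gives upper and lower bounds for two Gaussian widths, whose bases approach each other as the width ratio grows. A discussion follows in Section 8. Two constructions are deferred to the appendices.

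## 2. Support vector and ridge expansions

Let $k$ be translation invariant with spectrum $P=\tilde k$, positive for $w\neq0$. Let $r$ be any solution of Eq. (1); the phase of $\tilde r$ is unrestricted. We compare functions

$$f(x)=\sum_{j=1}^S\alpha_jk(x-x_j),\qquad g(x)=\sum_{j=1}^N\beta_jr(x-y_j).\tag{3}$$

The centers need not be training points or be separated, and the coefficients may be arbitrarily large. Constant offsets are omitted until Section 6.

An *exponential sum with $N$ terms* is a function $E(w)=\sum_{j=1}^Nc_je^{z_j\cdot w}$ on $\mathbb R^n$, with $c_j\in\mathbb C$ and $z_j\in\mathbb C^n$. In Fourier space Eq. (3) becomes

$$\tilde f=E_f\,P,\qquad\tilde g=E_g\,\tilde r,\tag{4}$$

where $E_f$ and $E_g$ have $S$ and $N$ terms. When $P$ is singular at the origin, we take Eq. (4) for $w\ne0$ as the definition. Distances are measured with the dot products

$$\langle f\cdot g\rangle_t=\int\overline{\tilde f(w)}\,\tilde g(w)\,P(w)^{-t}\,dw,\qquad0\le t<1.\tag{5}$$

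The case $t=0$ is $L^2(\mathbb R^n)$. The excluded case $t=1$ gives the regularization norm, which is infinite for every nonzero ridge expansion.

For Gaussian kernels, $k$ and $r$ can be taken to be Gaussians of different widths. Kůrková and Kainen (2014) proved that networks with two different widths never compute the same nonzero function, although each family is dense. Eq. (2) says how large they must be before they can come close.

The form of Eq. (2) is that of the uncertainty principles of Donoho and Stark (1989) and Elad and Bruckstein (2002) for two orthonormal bases. The extension to general dictionaries by Kuppinger et al. (2012) requires small dot products *within* each dictionary. Translates of a kernel can be almost parallel, so it does not apply here.

Lower bounds that allow such translates are known for a *prescribed* target. Vybíral (2020) and Hinrichs et al. (2021) obtain them for certain quadrature problems. Cottier and Chabaud (2026) and Wei et al. (2026) obtain them for decompositions of given quantum states into coherent or Gaussian states. In our problem both functions are free, and either may use cancellation to imitate the other.

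## 3. An inequality for exponential sums

We start from the familiar bound on a trace by the rank and the Hilbert–Schmidt norm. A bound of this type also underlies the method of Vybíral (2020).

**Proposition 1 (diagonals of finite rank kernels).** *Let $X(z,z')=\sum_{j=1}^M\phi_j(z)\psi_j(z')$ with continuous $\phi_j,\psi_j\in L^2(\mathbb R^d)$. Then $\int|X(z,z)|\,dz\le\sqrt M\,\|X\|_{L^2}$.*

**Proof.** After a change of basis in their span, the $\phi_j$ may be assumed orthonormal. Then $\|X\|^2=\sum_j\|\psi_j\|^2$, and two applications of the Cauchy–Schwarz inequality give $\int|X(z,z)|\,dz\le\sum_j\|\psi_j\|\le\sqrt M\|X\|$. ■

A sum of Gaussians becomes a kernel of finite rank when it is multiplied by a Gaussian in new variables and the coordinates are rotated. This device is known in quantum optics (Vogel and Sperling, 2014). We apply it to the product of two expansions, together with a reflection that places their overlap on the diagonal.

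**Proposition 2 (two Gaussian weights).** *Let $E_1,E_2$ be exponential sums with $N_1,N_2$ terms, and let $a,b>0$. Then*

$$\left(\int|E_1E_2|\,e^{-(a+b)|w|^2/2}dw\right)^2\le N_1N_2\,\kappa(b/a)^n\int|E_1|^2e^{-a|w|^2}dw\int|E_2|^2e^{-b|w|^2}dw.\tag{6}$$

*Equality holds for $E_1=E_2=1$ and $N_1=N_2=1$.*

**Proof.** Put $F_1(x)=E_1(x/\sqrt a)e^{-|x|^2/2}$ and $F_2(x)=E_2(x/\sqrt b)e^{-|x|^2/2}$. With $c=\sqrt{a/(a+b)}$ and $d=\sqrt{b/(a+b)}$, define for $z=(u,v)\in\mathbb R^n\times\mathbb R^n$

$$T(z)=F_1(cu-dv)\,F_2(du+cv).$$

The substitution is orthogonal. Hence $\|T\|=\|F_1\|\|F_2\|$ and $T(z)=E(z)e^{-|z|^2/2}$, where $E$ is an exponential sum with $N_1N_2$ terms.

Let $J(u,v)=(u,-v)$ and set

$$X(z,z')=T\!\left(\frac{z+Jz'}{\sqrt2}\right)e^{-|z-Jz'|^2/4}=E\!\left(\frac{z+Jz'}{\sqrt2}\right)e^{-|z|^2/2}e^{-|z'|^2/2}.$$

The second expression shows that Proposition 1 applies with $M=N_1N_2$. The first, in the orthogonal coordinates $(z\pm Jz')/\sqrt2$, gives $\|X\|=\pi^{n/2}\|T\|$. On the diagonal,

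$$X(z,z)=T(\sqrt2u,0)\,e^{-|v|^2},\qquad\int|X(z,z)|\,dz=(\pi/2)^{n/2}\int|T(u,0)|\,du.$$

Consequently

$$\int|T(u,0)|\,du\le2^{n/2}\sqrt{N_1N_2}\,\|F_1\|\|F_2\|.$$

With $u=\sqrt{a+b}\,w$, the left side is $(a+b)^{n/2}$ times the first integral in Eq. (6). Moreover, $\|F_1\|^2$ and $\|F_2\|^2$ are $a^{n/2}$ and $b^{n/2}$ times the other two integrals. Squaring proves Eq. (6). The equality case follows from $\int e^{-a|w|^2}dw=(\pi/a)^{n/2}$. ■

Eq. (6) survives superposition of the weights. Call $\exp(-w^{\top}Aw+m\cdot w+c)$, with $A$ positive definite and $m,c$ real, a *Gaussian with matrix $A$*.

**Proposition 3 (superpositions of weights).** *Fix $\lambda>0$. Let $G_y$ and $G'_y$ be measurable families of Gaussians with matrices $A_y$ and $\lambda A_y$, let $\mu$ be a $\sigma$-finite measure, and put*

$$W_1=\int G_y\,d\mu(y),\qquad W_2=\int G'_y\,d\mu(y),\qquad W_3=\int\sqrt{G_yG'_y}\,d\mu(y).$$

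*If the integrals on the right are finite, then*

$$\left(\int|E_1E_2|W_3\right)^2\le N_1N_2\,\kappa(\lambda)^n\int|E_1|^2W_1\int|E_2|^2W_2.\tag{7}$$

**Proof.** Fix $y$. Move the square roots of the factors $e^{m\cdot w+c}$ into $E_1$ and $E_2$, and replace $w$ by $A_y^{-1/2}w$. Neither step changes the numbers of terms, and the Jacobians cancel. Thus Eq. (6) gives Eq. (7) for the single pair $G_y,G'_y$. Take square roots, integrate over $y$, and apply the Cauchy–Schwarz inequality. ■

## 4. Radial kernels

We can now state the main result.

**Proposition 4 (uncertainty principle).** *Let $P(w)=\varphi(|w|^2)$, where $\varphi:(0,\infty)\to(0,\infty)$ is log-convex and $\varphi(s)\to0$ as $s\to\infty$. Let $0\le t<1$ and $\lambda=(2-t)/(1-t)$. Let $f$ be an SV expansion with $S$ terms and $g$ a ridge expansion with $N$ terms, both of finite norm $\|\cdot\|_t$. Then*

$$|\langle f\cdot g\rangle_t|^2\le20\lambda\;SN\,\kappa(\lambda)^n\,\|f\|_t^2\|g\|_t^2.\tag{8}$$

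*In particular, in $L^2(\mathbb R^n)$,*

$$|\langle f\cdot g\rangle|^2\le40\,SN\,(8/9)^{n/2}\,\|f\|^2\|g\|^2.\tag{9}$$

*If $k$ is Gaussian, the factors $20\lambda$ and $40$ can be replaced by $1$. Equality then holds for $S=N=1$, $x_1=y_1$ and $\tilde r=\sqrt P$.*

**Proof.** Put $p=1-t$ and $q=2-t$, so that $\lambda=q/p\ge2$. By Eqs. (1), (4) and (5),

$$\|g\|_t^2=\int|E_g|^2P^p,\qquad\|f\|_t^2=\int|E_f|^2P^q,\qquad|\langle f\cdot g\rangle_t|\le\int|E_fE_g|P^{(p+q)/2}.$$

For Gaussian $P$ the assertions follow from Proposition 2.

In general, fix $0<\alpha<\beta$ and let $h=(2\ln2)/q$. Proposition 11 in Appendix A supplies finitely many functions $\varphi_j(s)=C_je^{-u_js}$, with $C_j,u_j>0$, such that

$$\sum_j\varphi_j^p\le\coth(ph/2)\,\varphi^p,\qquad\sum_j\varphi_j^q\le\coth(qh/2)\,\varphi^q$$

on $(0,\infty)$, and $\max_j\varphi_j\ge e^{-h}\varphi$ on $[\alpha,\beta]$. Apply Proposition 3 with counting measure, $G_j=\varphi_j(|w|^2)^p$ and $G'_j=\varphi_j(|w|^2)^q$. This gives

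$$\left(\int_{\alpha\le|w|^2\le\beta}|E_fE_g|P^{(p+q)/2}\right)^2\le C\,SN\,\kappa(\lambda)^n\|f\|_t^2\|g\|_t^2,$$

where $C=e^{(p+q)h}\coth(ph/2)\coth(qh/2)$.

Here $e^{(p+q)h}=4^{1+1/\lambda}\le8$ and $\coth(qh/2)=5/3$. Since $x\coth x$ increases,

$$\coth\frac{ph}2=\coth\frac{\ln2}\lambda\le\frac\lambda2\coth\frac{\ln2}2=\frac{3\lambda}2.$$

Hence $C\le20\lambda$. Let $\alpha\to0$ and $\beta\to\infty$. ■

The Gaussian equality case shows that the base $\kappa(\lambda)$ is the best possible for this class of kernels.

**Corollary 5 (no direct equivalence).** *Let $P$ be as in Proposition 4, let $f,g\in L^2(\mathbb R^n)$ be nonzero expansions, and let $0\le\epsilon<1$. If $\|f-g\|\le\epsilon\max(\|f\|,\|g\|)$, then Eq. (2) holds.*

**Proof.** The hypothesis says that the sine of the angle between $f$ and $g$ is at most $\epsilon$. Apply Eq. (9). ■

Two machines trained on $\ell$ points have $S,N\le\ell$. For $n=784$ and $\ell=60\,000$, the cosine between their expansions is therefore below $4\cdot10^{-5}$ in absolute value. This holds for all labels, cost functions and regularization constants.

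**Example 6 (radial basis functions).** By Hölder's inequality, every positive superposition of exponentials $e^{-us}$ is log-convex. Proposition 4 thus covers the following spectra, given up to positive factors.

| Kernel | $\varphi(s)$ |
|---|---|
| Gaussian | $e^{-\sigma^2s/2}$ |
| Matérn, including the radial Laplacian | $(1+s)^{-\nu}$, $\nu>n/2$ |
| Thin plate spline | $s^{-(n+2)/2}$ |
| Multiquadric ($-$) and inverse multiquadric ($+$) | $\int_0^\infty u^{-1-n/2\pm1/2}e^{-c^2u-s/(4u)}du$ |

In the first two rows all expansions are square integrable. In the last two, finiteness of the norm in general imposes moment conditions on the coefficients, and the result concerns only expansions that satisfy them.

**Example 7 (flat spectra).** Some assumption on $P$ is necessary. If $P$ is the indicator function of a ball, then $r=k$ solves Eq. (1) and the two sets of expansions coincide in every dimension. The Dirichlet kernel is the periodic analogue.

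## 5. Kernels of tensor product type

Proposition 4 cannot be applied one coordinate at a time, since its constant would be raised to the power $n$. For Matérn factors an exact decomposition avoids this loss.

**Proposition 8 (tensor product Matérn kernels).** *Let $P(w)=\prod_{i=1}^n(1+w_i^2)^{-\nu}$ with $\nu>1/2$. There is $q_\nu<1$, independent of $n$, such that in $L^2(\mathbb R^n)$*

$$|\langle f\cdot g\rangle|^2\le SN\,q_\nu^{\,n}\,\|f\|^2\|g\|^2.$$

*For the product of Laplacian kernels one may take $q_1=16/(3\sqrt3\,\pi)$.*

**Proof.** In one coordinate take $d\mu=du/u$ on $(0,\infty)$ and

$$G_u=u^\nu e^{-u(1+w^2)},\qquad G'_u=(\lambda u)^{2\nu}e^{-\lambda u(1+w^2)}.$$

Then $W_1=\Gamma(\nu)P$, $W_2=\Gamma(2\nu)P^2$ and

$$W_3=\lambda^\nu\left(\frac2{1+\lambda}\right)^{3\nu/2}\Gamma(3\nu/2)\,P^{3/2}.$$

Proposition 3, applied to the $n$-fold products, gives the stated inequality with

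$$q_\nu=\frac{\Gamma(\nu)\Gamma(2\nu)}{\Gamma(3\nu/2)^2}\left(\frac{1+\lambda}2\right)^{3\nu-1}\lambda^{1/2-2\nu}.$$

Put $x=\nu-\frac12$, $y=2\nu-\frac12$ and $H(z)=\Gamma(z+\frac12)z^{-z}$. The choice $\lambda=y/x$ yields $q_\nu=H(x)H(y)/H(\frac{x+y}2)^2$. This is less than $1$, because

$$(\ln H)''(z)=\sum_{j\ge0}\frac1{(z+j+\frac12)^2}-\frac1z<\sum_{j\ge0}\frac1{(z+j)(z+j+1)}-\frac1z=0.$$

For $\nu=1$ we have $\lambda=3$, which gives the stated value. ■

## 6. Distances under the input distribution

In learning, two machines are usually compared on a random test point. For Gaussian kernels we can do this for any input distribution that contains isotropic Gaussian noise.

**Proposition 9 (nearly uncorrelated predictions).** *Let $k(x)=e^{-|x|^2/(2\sigma^2)}$ and $r(x)\propto e^{-|x|^2/\sigma^2}$. Let $X=Y+\tau Z$, where $\tau>0$, $Y$ is any random vector, and $Z$ is standard normal and independent of $Y$. Put*

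$$\lambda=\frac{\sigma^2+4\tau^2}{\sigma^2+2\tau^2},\qquad\eta=SN\,\kappa(\lambda)^n.$$

*Nonzero real expansions satisfy $(\mathbf E|f(X)g(X)|)^2\le\eta\,\mathbf Ef(X)^2\,\mathbf Eg(X)^2$. If $\eta<1$, then for all offsets $b,b'$ the correlation coefficient of $f(X)+b$ and $g(X)+b'$ is at most $2\sqrt\eta/(1-\eta)$ in absolute value.*

**Proof.** In input space, $f=E_1e^{-|x|^2/(2\sigma^2)}$ and $g=E_2e^{-|x|^2/\sigma^2}$, where $E_1$ and $E_2$ are exponential sums with $S$ and $N$ terms. Let $\gamma_y$ be the density of $y+\tau Z$. The first assertion is Proposition 3 with $G_y=e^{-|x|^2/\sigma^2}\gamma_y$, $G'_y=e^{-2|x|^2/\sigma^2}\gamma_y$, and $\mu$ the law of $Y$.

The same argument compares the constant function $1$ with $f$ and with $g$. The matrix ratios are then $1+2\tau^2/\sigma^2$ and $1+4\tau^2/\sigma^2$, both at least $\lambda$. Normalize so that $\mathbf Ef^2=\mathbf Eg^2=1$. Each of $|\mathbf Efg|$, $|\mathbf Ef|$ and $|\mathbf Eg|$ is then at most $\sqrt\eta$. The covariance is therefore at most $2\sqrt\eta$ in absolute value, and both variances are at least $1-\eta$. ■

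For small $\tau/\sigma$ one has $-\ln\kappa(\lambda)\sim\tau^4/(2\sigma^4)$. In that range the bound is informative only when $n\tau^4/\sigma^4$ is large compared with $1+\ln(SN)$.

## 7. The limits of the bound for Gaussian kernels

Equality for single terms does not tell us how large $SN$ must be for two expansions actually to agree. For $\rho>1$ and $0<\epsilon<1$, let $M_n(\rho,\epsilon)$ be the least value of $SN$ for which there are nonzero real expansions

$$f=\sum_{j=1}^S\alpha_je^{-|x-x_j|^2/(2\rho^2)},\qquad g=\sum_{j=1}^N\beta_je^{-|x-y_j|^2/2}$$

with $\|f-g\|_{L^2}\le\epsilon\|f\|_{L^2}$.

For Gaussian $k$ and $r$, comparing the two models in $L^2$ corresponds to $\rho=\sqrt2$. Multiplication by $P^{-t/2}$ in Fourier space shows that comparing them in $\|\cdot\|_t$ corresponds to $\rho^2=(2-t)/(1-t)$. Large ratios thus describe norms close to the regularization norm.

**Proposition 10 (upper and lower bounds).** *Fix $\rho>1$ and $0<\epsilon<1$. Put $c=(\rho+\rho^{-1})/2$ and $\delta=(c-1)/2$. Then*

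$$\max\left(c,\frac{e\rho}4\right)\le\liminf_{n\to\infty}M_n^{1/n}\le\limsup_{n\to\infty}M_n^{1/n}\le\frac{(1+\delta)^{1+\delta}}{\delta^\delta}\le\frac e4\left(\rho+\frac1\rho\right).\tag{10}$$

**Proof.** Since $\kappa(\rho^2)=1/c$, Proposition 2 gives $M_n\ge(1-\epsilon^2)c^n$.

For the second lower bound, take $E_2=1$ and $a=\sigma^{-2}$ in Eq. (6) and let $b\to0$. Every $F=E\,e^{-|x|^2/(2\sigma^2)}$ in which $E$ has $N$ terms then satisfies

$$\|F\|_{L^1}^2\le N(4\pi\sigma^2)^{n/2}\|F\|_{L^2}^2.\tag{11}$$

Rescale $f$ and $g$ to unit norm, so that $|\langle f\cdot g\rangle|^2\ge1-\epsilon^2$. Let $f^\wedge(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Eq. (11) applies to $g$ with $\sigma=1$ and to $f^\wedge$ with $\sigma=1/(2\pi\rho)$. Therefore

$$\|g\|_{L^1}^2\|f^\wedge\|_{L^1}^2\le SN(2/\rho)^n.$$

Let $0<\theta<1$, $1/p=(1+\theta)/2$ and $1/p'=(1-\theta)/2$. The sharp Hausdorff–Young inequality (Beckner, 1975) states that

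$$\|f\|_{L^{p'}}\le B^{n/2}\|f^\wedge\|_{L^p},\qquad B=p^{1/p}(p')^{-1/p'}.$$

Expanding the logarithms gives

$$\ln B=\theta\ln\frac2e+\sum_{j\ge1}\frac{\theta^{2j+1}}{2j(2j+1)}\le\theta\ln\frac2e+\frac{\theta^3}3,$$

since the series has the value $1-\ln2<1/3$ at $\theta=1$. By Hölder's inequality, $\|F\|_{L^p}\le\|F\|_{L^1}^\theta$ whenever $\|F\|_{L^2}=1$. Combining these facts,

$$1-\epsilon^2\le\|g\|_{L^p}^2\|f\|_{L^{p'}}^2\le\left[SN\left(\frac4{e\rho}\right)^n\right]^\theta e^{n\theta^3/3}.$$

Hence $\liminf M_n^{1/n}\ge(e\rho/4)e^{-\theta^2/3}$, and we let $\theta\to0$.

The upper bound on the limit superior is the construction in Appendix B. The last inequality in Eq. (10) follows from concavity of the logarithm:

$$(1+\delta)\ln(1+\delta)-\delta\ln\delta=\int_\delta^{1+\delta}(1+\ln x)\,dx\le1+\ln\left(\delta+\tfrac12\right).\qquad■$$

The bounds on the base are already close for moderate ratios.

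| $\rho$ | $\sqrt2$ | $2$ | $4$ | $10$ |
|---|---|---|---|---|
| Lower bound | 1.060 | 1.359 | 2.718 | 6.795 |
| Upper bound | 1.147 | 1.481 | 2.776 | 6.819 |

## 8. Discussion

The correspondence in Eq. (1) identifies the regularization operators of two learning machines. For the kernels and norms treated here, it cannot be strengthened to an approximate correspondence between their solutions unless one of the expansions is exponentially long. This holds for every nonzero expansion of finite norm, so neither the training data nor a later change of centers can help.

The conclusion concerns the norms in Eq. (5) and the input distributions of Section 6. Two machines may still agree on the training points themselves, or on a set of low dimension.

Two questions remain open. For Gaussian kernels, Proposition 10 determines the base of the least product $SN$ up to an error $O(1/\rho)$, but it does not give the exact value at $\rho=\sqrt2$. Our arguments also do not cover $B$-spline kernels, whose spectra have zeros, or periodic Gaussian kernels.

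## Appendix A. Exponentials below a log-convex function

Approximating a log-convex function by a sparse family of its tangents is a classical idea (Erdős and Kővári, 1956; Abakumov and Doubtsov, 2015). We prove the version needed above.

**Proposition 11 (tangent exponentials).** *Let $\varphi$ be as in Proposition 4, let $0<\alpha<\beta$, and let $h>0$. There are finitely many functions $\varphi_j(s)=C_je^{-u_js}$ with $C_j,u_j>0$ such that $\max_j\varphi_j\ge e^{-h}\varphi$ on $[\alpha,\beta]$ and*

$$\sum_j\varphi_j^p\le\coth(ph/2)\,\varphi^p\quad\text{on }(0,\infty),\text{ for every }p>0.$$

**Proof.** The function $\psi=\ln\varphi$ is convex and tends to $-\infty$, so it is decreasing. Start with $s_0=\alpha$. Given $s_j<\beta$, let $L_j$ be the line through $(s_j,\psi(s_j)-h)$ with slope

$$-u_j=\inf_{s>s_j}\frac{\psi(s)-\psi(s_j)+h}{s-s_j}.$$

This slope is negative and is at least the right derivative of $\psi$ at $s_j$. Hence $D_j=\psi-L_j$ is convex and nonnegative, $D_j(s_j)=h$, and $D_j\ge h$ to the left of $s_j$.

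If $D_j\le h$ on $[s_j,\beta]$, stop. Otherwise $D_j(s')>h$ for some $s'\in(s_j,\beta]$. The quotient $D_j(s)/(s-s_j)$ has infimum $0$ on $(s_j,\infty)$. It tends to infinity at $s_j$ and, by convexity, is bounded away from $0$ on $[s',\infty)$. Thus $D_j(t_j)=0$ for some $t_j\in(s_j,s')$. Choose $s_{j+1}\in(t_j,s')$ with $D_j(s_{j+1})=h$. Then $D_j\le h$ on $[s_j,s_{j+1}]$ and $D_j\ge h$ outside this interval.

At each such step $\psi(s_{j+1})\le\psi(t_j)=L_j(t_j)<\psi(s_j)-h$. Since $\psi(s_j)\ge\psi(\beta)$, the construction stops at some index $m$. The functions $\varphi_j=e^{L_j}$, $0\le j\le m$, have the first required property.

Cover $(0,\infty)$ by the intervals $I_i=[s_i,s_{i+1}]$, with $I_0$ extended to $0$ and $I_m$ extended to $\infty$. We claim that

$$D_j\ge|i-j|\,h\quad\text{on }I_i.\tag{12}$$

For $|i-j|\le1$ this has been shown. For $0<j<m$, the affine function $D_{j-1}-D_j$ vanishes at $s_j$ and is at least $h$ at $t_j$. It is therefore at least $h$ on every $I_i$ with $i>j$. Likewise $D_{j+1}-D_j$ vanishes at $s_{j+1}$ and is at least $h$ at $t_j$, so it is at least $h$ on every $I_i$ with $i<j$. Induction on $|i-j|$ gives Eq. (12). Finally,

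$$\sum_j(\varphi_j/\varphi)^p\le\sum_{l\in\mathbb Z}e^{-p|l|h}=\coth(ph/2).\qquad■$$

## Appendix B. A function with two expansions

To complete Proposition 10, we approximate the Gaussian of width $\sqrt\rho$ by Gaussians of width $1$, and separately by Gaussians of width $\rho$. It suffices to obtain relative error $o(1)$ in each case with

$$\left[(1+\delta)^{1+\delta}\delta^{-\delta}\right]^{n/2}e^{o(n)}\tag{13}$$

terms. The tools are standard: Hermite expansions and Maurey's sampling argument (Pisier, 1981).

Let $\gamma$ be the standard normal distribution on $\mathbb R^n$. After a Fourier transform and a dilation, the task is to approximate

$$A(w)=(1+2b)^{n/4}e^{-b|w|^2/2},\qquad b=(\rho^{\pm1}-1)/2,$$

in $L^2(\gamma)$ by real combinations of functions $e^{ix\cdot w}$ with $x\in\mathbb R^n$. Note that $\|A\|=1$. Put $\xi=b/(1+b)=\pm(\rho-1)/(\rho+1)$. In both cases $\xi^2/(1-\xi^2)=\delta$.

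Let $h_j$ be the orthonormal Hermite polynomials. For unit vectors $u,v$, the dot product of $h_i(u\cdot w)$ and $h_j(v\cdot w)$ is $(u\cdot v)^j$ if $i=j$, and $0$ otherwise. Let $R_j(w)$ be the average of $h_{2j}(u\cdot w)$ over the unit sphere. The $R_j$ are then orthogonal, and

$$\|R_j\|^2=\mathbf E(u\cdot v)^{2j}=\frac1{Q_j},\qquad Q_j=\frac{(n/2)_j}{(1/2)_j},$$

where $(x)_j=x(x+1)\cdots(x+j-1)$.

As $A$ is radial, $\langle A\cdot R_j\rangle=\int A(w)h_{2j}(w_1)\,d\gamma$. The measure $A\,d\gamma$ is $(1-\xi^2)^{n/4}$ times the centered normal distribution with covariance $(1-\xi)I$. Under that distribution, $h_{2j}(w_1)$ has mean $(-\xi)^j\sqrt{(1/2)_j/j!}$. The projection $a_jR_j$ of $A$ onto $R_j$ thus has squared norm

$$\pi_j=\frac{a_j^2}{Q_j}=(1-\xi^2)^{n/2}\,\frac{(n/2)_j}{j!}\,\xi^{2j}.$$

These numbers form a negative binomial distribution with mean $n\delta/2$ and variance $O(n)$. In particular they sum to $1$, so $A=\sum_ja_jR_j$. For $K=\lceil n\delta/2+n^{2/3}\rceil$, Chebyshev's inequality gives $\sum_{j>K}\pi_j=o(1)$.

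Draw $m=\lceil nQ_K\rceil$ independent uniform unit vectors $u_1,\dots,u_m$ and put

$$A'(w)=\frac1m\sum_{l=1}^m\sum_{j=0}^Ka_jh_{2j}(u_l\cdot w).$$

Its mean is $\sum_{j\le K}a_jR_j$. Its variance in $L^2(\gamma)$ is at most $m^{-1}\sum_{j\le K}\pi_jQ_j\le1/n$, because $Q_j$ is nondecreasing. Some choice of the $u_l$ therefore gives $\|A-A'\|=o(1)$.

Each inner sum is a polynomial of degree at most $K$ in $(u_l\cdot w)^2$. Replace $(u_l\cdot w)^2$ by $\zeta^{-2}\bigl(2-2\cos(\zeta\,u_l\cdot w)\bigr)$. This produces a real combination of $2K+1$ functions $e^{ix\cdot w}$, which tends to the inner sum in $L^2(\gamma)$ as $\zeta\to0$, by dominated convergence. Altogether $(2K+1)m$ terms are used, and by Stirling's formula this number has the form (13). ■
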